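# EXACT WORST-CASE RATE OF THE GRADIENT PROJECTION METHOD FOR ILL-CONDITIONED CO-COERCIVE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient projection method with stepsize $\lambda\in\,]0,2\mu[$ for a variational inequality that is co-coercive with modulus $\mu$ and has a projection-type error bound with constant $\eta$. For $\eta\ge 2\mu$, we prove that the worst-case linear rate of the squared distance to the solution set is exactly $1-\lambda(2\mu-\lambda)/\eta^2$, as in the unconstrained case. The gap between this rate and $1$ is $2\mu\max\{\lambda,1/\lambda\}$ times the gap in the estimate of Khanh, Vinh and Vuong. For every other $\eta$, we also lower their rate whenever it is nonzero. The exact formula fails if the normal cone is replaced by a general maximal monotone operator.

**Keywords.** Co-coercivity; Error bound; Gradient projection method; Lyapunov function; Variational inequality; Worst-case rate.

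## 1. Introduction

The iteration $u^{k+1}=P_K(u^k-\lambda F(u^k))$ is the most basic method for a variational inequality (VI) with feasible set $K$ and mapping $F$. If the VI is solvable, $F$ is co-coercive with modulus $\mu$ and $\lambda\in\,]0,2\mu[$, then it converges weakly to a solution [1, 2, 3]. An error bound turns this into linear convergence, by an argument of Tseng [4]. Throughout, rates refer to the squared distance to the solution set.

Khanh, Vinh and Vuong [5, Theorem 4.1] assumed the projection-type error bound with constant $\eta$ and obtained the rate

$$q_0=\max\Big\{0,\;1-\Big(1-\frac{\lambda}{2\mu}\Big)\frac{\min\{1,\lambda\}^2}{\eta^2}\Big\}.\tag{1.1}$$

The theory of averaged operators, developed by Bauschke, Noll and Phan [6], Banjac and Goulart [7], and van Treek, Peña, Vera and Zuluaga [8], leads to the same number. Its general estimate is tight for averaged operators [7, 8]. Under metric subregularity with constant $\eta$, Shen and Pan [9, Theorem 3.2] proved the local rate

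$$1-\Big(\min\{1,\mu/\lambda\}-\frac12\Big)\frac{\lambda^2}{(\lambda+\eta)^2}\tag{1.2}$$

for the forward-backward method. We know of no argument in the literature that goes beyond the averaged-operator estimate for this class of VIs. That estimate uses only the monotonicity of the normal cone, and the gain per step in (1.1) and (1.2) is of order $\lambda^2$ for small $\lambda$.

We show that the true gain is of order $\lambda$, and we compute it exactly for ill-conditioned problems. Under either the error bound of [5] or global metric subregularity, we prove the rate

$$q=1-\frac{\lambda(M-\lambda)}{\eta^2},\qquad M=\min\big\{2\mu,\sqrt{\eta^2+\lambda^2}\big\}.\tag{1.3}$$

It has the following properties.

- If $\eta\ge\mu$ and $\eta^2+\lambda^2\ge4\mu^2$, then $q=1-\lambda(2\mu-\lambda)/\eta^2$ is the exact worst-case rate. This covers every stepsize when $\eta\ge2\mu$. The worst case occurs without constraints, so constraints do not slow the method down.
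- If $\eta\ge\sqrt3\,\mu$, then $\lambda=\mu$ has the best worst-case rate among all stepsize rules, including adaptive ones.
- If $\eta^2+\lambda^2\le4\mu^2$, then $1-q$ is within a factor of two of the optimal gap under metric subregularity.

A companion estimate lowers (1.1) for all parameters with $q_0>0$. We do not determine the exact rate outside the range in the first item.

The proof uses a Lyapunov function containing the term $\langle F(u^*),u-u^*\rangle$, where $u^*$ is a solution. Abbas and Attouch [10] used such a term, weighted by the co-coercivity modulus, to prove weak convergence of continuous dynamics; see also Malitsky [11]. Applying the error bound at the new iterate, together with co-coercivity between successive iterates, is an idea found in [9]. Summing inequalities with tuned weights is the method of performance estimation [12], and Gu and Yang [13] obtained tight linear rates for the relaxed proximal point method. Our contribution is Proposition 3.2, which combines these ingredients with no loss in the rate, and the results derived from it.

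Section 2 fixes the notation. Section 3 proves two inequalities for one step of the method. Section 4 contains the rates and their consequences. Section 5 gives examples showing the limits of the results.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection. The normal cone at $u\in K$ is

$$N_K(u)=\{n\in H:\langle n,v-u\rangle\le0\ \ \forall v\in K\}.$$

A point $u\in K$ equals $P_K(z)$ if and only if $z-u\in N_K(u)$. We regard $\mathbb C$ as a real Hilbert space of dimension two.

**Definition 2.1.** A mapping $F:K\to H$ is *co-coercive* with modulus $\mu>0$ if

$$\langle F(u)-F(v),u-v\rangle\ge\mu\|F(u)-F(v)\|^2\quad\forall u,v\in K.$$

We assume that $F$ has this property. The problem $\mathrm{VI}(K,F)$ asks for $u^*\in K$ with $\langle F(u^*),u-u^*\rangle\ge0$ for all $u\in K$. Its solution set $S$ is assumed nonempty. Since $F$ is monotone and continuous, $S$ is closed and convex [14]. We write $d(u)$ for the distance from $u$ to $S$.

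The next two facts are known; see [10, Lemma 1.7] and [3, Chapter 5].

**Proposition 2.1.** *The mapping $F$ takes a single value $g$ on $S$. The function*

$$\ell(u):=\langle g,u-u^*\rangle$$

*does not depend on the choice of $u^*\in S$ and is nonnegative on $K$.*

*Proof.* For $u^*,v^*\in S$ we have $\langle F(u^*),v^*-u^*\rangle\ge0$ and $\langle F(v^*),u^*-v^*\rangle\ge0$. Adding these and using co-coercivity gives $F(u^*)=F(v^*)$. The same two inequalities then give $\langle g,v^*-u^*\rangle=0$. Nonnegativity is the definition of a solution. □

**Proposition 2.2.** *Suppose that $\{\|u^k-v\|\}$ is nonincreasing for each $v\in S$ and that $d(u^k)\to0$. Then $\{u^k\}$ converges in norm to some $u^*\in S$, and $\|u^k-u^*\|\le2d(u^k)$.*

*Proof.* For $j\ge k$ we have $\|u^j-u^k\|\le\|u^j-P_S(u^k)\|+d(u^k)\le2d(u^k)$. So the sequence is Cauchy, and we let $j\to\infty$. □

We also need a comparison of residuals due to Gafni and Bertsekas.

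**Proposition 2.3** ([15, Lemma 1]; see [5, Proposition 4.1]). *For $u\in K$ and $\lambda>0$,*

$$\min\{1,\lambda\}\,\|u-P_K(u-F(u))\|\le\|u-P_K(u-\lambda F(u))\|.$$

## 3. The Gradient Projection Method

**Algorithm 3.1.** Choose $u^0\in K$ and $\lambda\in\,]0,2\mu[$. For $k=0,1,\dots$, compute

$$u^{k+1}=P_K(u^k-\lambda F(u^k)).$$

To analyze one step, fix $u\in K$ and $u^*\in S$, and put $u^+=P_K(u-\lambda F(u))$. Define

$$x=u-u^*,\qquad y=u^+-u^*,\qquad w=u-u^+=x-y,$$

$$s=w-\lambda(F(u)-g),\qquad t=s+\lambda(F(u^+)-g).$$

**Lemma 3.1.** *We have $t/\lambda\in F(u^+)+N_K(u^+)$ and*

$$\langle s,y\rangle\ge\lambda\ell(u^+),\qquad \langle s,w\rangle\le\lambda\big(\ell(u)-\ell(u^+)\big).\tag{3.1}$$

*If $1<B\le2\mu/\lambda$ and $b=B-1$, then*

$$A_0:=2\langle w,x\rangle-B\|w\|^2\ \ge\ 2\langle s,y\rangle-2b\langle s,w\rangle+B\|s\|^2,\tag{3.2}$$

$$A_1:=2\langle t,y\rangle-B\|t\|^2\ \ge\ 2\langle s,y\rangle-2B\langle s,t\rangle+B\|s\|^2,\tag{3.3}$$

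$$A_2:=2\langle w-t,w\rangle-B\|w-t\|^2\ \ge\ 0.\tag{3.4}$$

*Proof.* The vector $n=u-\lambda F(u)-u^+$ lies in $N_K(u^+)$. Moreover, $s=\lambda g+n$ and $t=\lambda F(u^+)+n$. This gives the inclusion. It also gives (3.1), because $\langle n,y\rangle\ge0$ and $\langle n,w\rangle\le0$.

Co-coercivity for the pairs $(u,u^*)$, $(u^+,u^*)$ and $(u,u^+)$ yields

$$2\langle w-s,x\rangle\ge B\|w-s\|^2,\quad 2\langle t-s,y\rangle\ge B\|t-s\|^2,\quad 2\langle w-t,w\rangle\ge B\|w-t\|^2.$$

Expanding the first two, with $x=y+w$, gives (3.2) and (3.3). The third is (3.4). □

Put $\psi(p)=2p-1-\lambda p^2/(2\mu)$. This function is strictly increasing on $[1,2\mu/\lambda]$, and $\psi(1)=1-\lambda/(2\mu)>0$.

**Proposition 3.1.** *For every $p\in[1,2\mu/\lambda]$,*

$$\|y\|^2+2p\lambda\,\ell(u^+)+\psi(p)\|w\|^2\le\|x\|^2+2(p-1)\lambda\,\ell(u).\tag{3.5}$$

*Proof.* Take $B=2\mu/\lambda$. Since $\|x\|^2-\|y\|^2=A_0+b\|w\|^2$, inequality (3.2) gives

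$$\|x\|^2-\|y\|^2\ge b\|w\|^2+2\langle s,y\rangle-2(p-1)\langle s,w\rangle+\big[B\|s\|^2-2(B-p)\langle s,w\rangle\big].$$

The bracket is at least $-(B-p)^2\|w\|^2/B$, and $b-(B-p)^2/B=\psi(p)$. Now apply (3.1). □

Choosing $u^*=P_S(u)$ in (3.5) gives

$$d(u^+)^2+2p\lambda\,\ell(u^+)+\psi(p)\|u-u^+\|^2\le d(u)^2+2(p-1)\lambda\,\ell(u).\tag{3.6}$$

**Corollary 3.1.** *Let $\{u^k\}$ be generated by Algorithm 3.1.*

(a) *The sequences $\{\|u^k-v\|\}$, for $v\in S$, and $\{d(u^k)\}$ are nonincreasing.*

(b) *If $c\in[1,2\mu/\lambda]$ and $m=\lceil c\rceil$, then $d(u^m)^2+2c\lambda\,\ell(u^m)\le d(u^0)^2$.*

*Proof.* Part (a) follows from (3.5) and (3.6) with $p=1$. For (b), put $p_j=\min\{j,c\}$ and apply (3.6) with $p=p_j$ to the step from $u^{j-1}$ to $u^j$. Since $p_j-1\le p_{j-1}$ and $\ell\ge0$, the quantity $d(u^j)^2+2p_j\lambda\ell(u^j)$ is nonincreasing in $j$. Finally, $p_0=0$ and $p_m=c$. □

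The next inequality is the key to the exact rate.

**Proposition 3.2.** *Let $1<B\le2\mu/\lambda$, $b=B-1$ and $0<\varepsilon\le1/(B^2-1)$. Put $q=1-b\varepsilon$ and $\theta=2-1/q$. Then $q\ge B/(B+1)$, $\theta>0$, and*

$$\theta\|y\|^2+\frac bq\|t\|^2+\frac{2b\lambda}{q}\,\ell(u^+)\le q\|x\|^2+2b\lambda\,\ell(u).\tag{3.7}$$

*Proof.* We have $b\varepsilon\le1/(B+1)$. Hence $q\ge B/(B+1)>1/2$ and $\theta>0$. The weights

$$\alpha_0=1-Bb\varepsilon,\qquad \alpha_1=\frac{b^2\varepsilon}{q}$$

are positive. Let $R=t-\varepsilon y-qw$, and let $D=q\|x\|^2-\theta\|y\|^2-(b/q)\|t\|^2$. We claim that

$$D=\alpha_0A_0+\alpha_1A_1+bA_2+\frac{b^2}{q}\|R\|^2.\tag{3.8}$$

To check this, substitute $x=y+w$ and compare coefficients.

| Term | Left side | Right side |
|---|---|---|
| $\lVert y\rVert^2$ | $q-\theta$ | $b^2\varepsilon^2/q$ |
| $\lVert w\rVert^2$ | $q$ | $(1-b)(\alpha_0+b)+b^2q$ |
| $\lVert t\rVert^2$ | $-b/q$ | $-B\alpha_1-bB+b^2/q$ |
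| $2\langle y,w\rangle$ | $q$ | $\alpha_0+b^2\varepsilon$ |
| $2\langle y,t\rangle$ | $0$ | $\alpha_1-b^2\varepsilon/q$ |
| $2\langle w,t\rangle$ | $0$ | $b^2-b^2$ |

The entries in each row agree, because $q=1-b\varepsilon$ and $B=b+1$. The same two relations give

$$\alpha_0+\alpha_1(1-B\varepsilon)=\theta,\qquad b\alpha_0+Bq\alpha_1=b.\tag{3.9}$$

Insert (3.2)–(3.4) into (3.8), and write $\langle s,t\rangle=\langle s,R\rangle+\varepsilon\langle s,y\rangle+q\langle s,w\rangle$. Using (3.9), we obtain

$$\begin{aligned}
D&\ge2\theta\langle s,y\rangle-2b\langle s,w\rangle+B(\alpha_0+\alpha_1)\|s\|^2-2B\alpha_1\langle s,R\rangle+\frac{b^2}{q}\|R\|^2\\
&=2\theta\langle s,y\rangle-2b\langle s,w\rangle+B\theta\|s\|^2+\frac{b^2}{q}\|R-B\varepsilon s\|^2.
\end{aligned}$$

Dropping the last two terms and applying (3.1) gives

$$D\ge2(\theta+b)\lambda\,\ell(u^+)-2b\lambda\,\ell(u).$$

The inequality $\theta+b\ge b/q$ is equivalent to $q\ge B/(B+1)$. Since $\ell(u^+)\ge0$, we get (3.7). □

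## 4. Convergence Rate of the Gradient Projection Method

We consider two error bounds. The first is the hypothesis of [5]. The second is the global metric subregularity of $F+N_K$.

**Definition 4.1.** The problem $\mathrm{VI}(K,F)$ has the *projection-type error bound* with constant $\eta>0$ if

$$d(u)\le\eta\|u-P_K(u-F(u))\|\quad\forall u\in K.\tag{4.1}$$

It has the *normal-cone error bound* with constant $\eta$ if

$$d(u)\le\eta\|F(u)+n\|\quad\forall u\in K,\ \forall n\in N_K(u).\tag{4.2}$$

Condition (4.1) implies (4.2) with the same constant. Indeed, $u=P_K(u+n)$ for $n\in N_K(u)$, and $P_K$ is nonexpansive.

The following example is a planar rotation of the kind commonly used for lower bounds; compare [8, Example 4].

**Example 4.1.** Let $\eta\ge\mu$, $K=H=\mathbb C$ and $F(u)=au$, where

$$a=\frac{\mu+i\sqrt{\eta^2-\mu^2}}{\eta^2}.$$

Then $|a|=1/\eta$ and $\operatorname{Re}a=\mu|a|^2$. Thus $F$ is co-coercive with modulus $\mu$, $S=\{0\}$, and (4.1) and (4.2) hold with equality. A step with any real stepsize $\lambda$ multiplies $d(u)^2$ by

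$$|1-\lambda a|^2=1-\frac{\lambda(2\mu-\lambda)}{\eta^2}\ \ge\ 1-\frac{\mu^2}{\eta^2}.\tag{4.3}$$

**Theorem 4.1.** *Let $F$ be co-coercive with modulus $\mu$, let $S\ne\emptyset$, and assume (4.1) or (4.2). Let $\lambda\in\,]0,2\mu[$, and let $\{u^k\}$ be generated by Algorithm 3.1. Put*

$$M=\min\big\{2\mu,\sqrt{\eta^2+\lambda^2}\big\},\qquad q=1-\frac{\lambda(M-\lambda)}{\eta^2},\qquad m=\Big\lceil\frac M\lambda\Big\rceil.$$

*Then $q\in\,]1/2,1[$, and the function*

$$V(u)=d(u)^2+\frac{2(M-\lambda)}{q}\,\ell(u)$$

*satisfies $V(u^{k+1})\le qV(u^k)$ for all $k\ge0$. The sequence $\{u^k\}$ converges in norm to some $u^*\in S$, and for all $k\ge0$,*

$$d(u^k)^2\le q^{k-m}d(u^0)^2\le4q^kd(u^0)^2,\qquad \|u^k-u^*\|\le4q^{k/2}d(u^0).\tag{4.4}$$

*Proof.* In either case (4.2) holds. Set $B=M/\lambda$, $b=B-1$ and $\varepsilon=\lambda^2/\eta^2$. Then

$$1<B\le\frac{2\mu}{\lambda},\qquad (B^2-1)\varepsilon=\frac{M^2-\lambda^2}{\eta^2}\le1,\qquad 1-b\varepsilon=q.$$

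So Proposition 3.2 applies, and $B/(B+1)\le q<1$.

Use it with $u=u^k$ and the solution $P_S(u^k)$. Then $\|x\|=d(u^k)$ and $\|y\|\ge d(u^{k+1})$. The inclusion in Lemma 3.1 and (4.2) give $\|t\|^2\ge\varepsilon\,d(u^{k+1})^2$. Since $\theta>0$ and $\theta+b\varepsilon/q=1$, inequality (3.7) yields

$$d(u^{k+1})^2+\frac{2b\lambda}{q}\ell(u^{k+1})\le q\Big(d(u^k)^2+\frac{2b\lambda}{q}\ell(u^k)\Big).$$

This is $V(u^{k+1})\le qV(u^k)$.

Next, $b/q\le(B^2-1)/B<B$. Corollary 3.1(b) with $c=B$ therefore gives $V(u^m)\le d(u^0)^2$. Hence $d(u^k)^2\le q^{k-m}d(u^0)^2$ for $k\ge m$. For $k<m$, this inequality follows from Corollary 3.1(a). Finally,

$$q^{-m}\le(1+1/B)^{B+1}\le4,$$

because the middle expression decreases in $B$ and equals $4$ at $B=1$. Proposition 2.2 gives the remaining assertions. □

**Theorem 4.2.** *Let $\eta\ge\mu$, and consider all solvable VIs that are co-coercive with modulus $\mu$ and satisfy (4.1).*

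(a) *Let $\lambda\in\,]0,2\mu[$ satisfy $\eta^2+\lambda^2\ge4\mu^2$, and put*

$$q_*=1-\frac{\lambda(2\mu-\lambda)}{\eta^2}.$$

*Let $W_k$ be the supremum of $d(u^k)^2/d(u^0)^2$ over these problems and all $u^0\in K\setminus S$. Then*

$$q_*^{\,k}\le W_k\le q_*^{\,k-\lceil2\mu/\lambda\rceil}\le4q_*^{\,k}\quad\forall k\ge0.$$

(b) *Let $\eta\ge\sqrt3\,\mu$. The stepsize $\lambda=\mu$ guarantees*

$$d(u^k)^2\le(1-\mu^2/\eta^2)^{k-2}d(u^0)^2.$$

*For one problem in the class, every sequence of real stepsizes gives*

$$d(u^k)^2\ge(1-\mu^2/\eta^2)^{k}d(u^0)^2.$$

*Both statements also hold with (4.2) in place of (4.1).*

*Proof.* In both parts $M=2\mu$, and in (b) we have $m=2$. The upper bounds come from (4.4), and the lower bounds from (4.3). □

**Remark 4.1.** In the range of Theorem 4.2(a),

$$1-q_*=2\mu\max\{\lambda,1/\lambda\}\,(1-q_0).$$

The factor on the right always exceeds $1$ and is unbounded. It does not come from the residual comparison in Proposition 2.3, since it equals $2\mu$ even at $\lambda=1$.

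The improvement persists after tuning the stepsize. For $\mu\ge3/4$, the best gap in [5, Remark 4.1] is $(2\mu-1)/(2\mu\eta^2)$, whereas Theorem 4.2(b) gives $\mu^2/\eta^2$. For $\mu=10$ and $\eta=100$, these gaps are $9.5\cdot10^{-5}$ and $10^{-2}$.

The rate $q$ is also smaller than (1.2) for all parameters, because

$$1-q=\min\Big\{\frac{\lambda(2\mu-\lambda)}{\eta^2},\ \frac{\lambda}{\sqrt{\eta^2+\lambda^2}+\lambda}\Big\}>\frac{\min\{\lambda(2\mu-\lambda),\lambda^2\}}{2(\lambda+\eta)^2}.$$

Unlike (1.1) and (1.2), our one-step contraction holds for $V$ rather than for $d^2$. This accounts for the constant $4$ in (4.4).

When $\eta$ is small, $q$ need not be smaller than $q_0$. The next theorem improves $q_0$ in that case too.

**Theorem 4.3.** *Let $F$ be co-coercive with modulus $\mu$, let $S\neq\emptyset$, and assume (4.1). For $\lambda\in\,]0,2\mu[$ and $p\in\,]1,2\mu/\lambda]$, put*

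$$\rho_p=\max\Big\{1-\frac1p,\ 1-\psi(p)\frac{\min\{1,\lambda\}^2}{\eta^2}\Big\}\in\,]0,1[.$$

*Then Algorithm 3.1 satisfies*

$$d(u^k)^2\le\rho_p^{\,k-\lceil p\rceil}d(u^0)^2\quad\forall k\ge0.$$

*If $q_0>0$, then $\rho_p<q_0$ for every such $p$ with $p<1/(1-q_0)$.*

*Proof.* By (4.1) and Proposition 2.3, $\|u-u^+\|\ge\min\{1,\lambda\}\,d(u)/\eta$. Substituting this into (3.6) gives

$$d(u^+)^2+2p\lambda\,\ell(u^+)\le\rho_p\big(d(u)^2+2p\lambda\,\ell(u)\big).\tag{4.5}$$

The estimate now follows from Corollary 3.1 with $c=p$, as in the proof of Theorem 4.1. For the last assertion, $1-1/p<q_0$ by the choice of $p$, and $\psi(p)>\psi(1)=1-\lambda/(2\mu)$. □

We record two consequences. The first covers diminishing stepsizes such as $\lambda_k\sim1/k$. For these, the product of the factors (1.1) does not tend to zero when all the factors are positive.

**Corollary 4.1.** *Assume (4.1) with $\eta\ge2\mu$. Let $u^0\in K$ and $u^{k+1}=P_K(u^k-\lambda_kF(u^k))$, where $0<\lambda_k<2\mu$ and $\lambda_k\le1$. Then*

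$$d(u^k)^2\le\big(d(u^0)^2+4\mu\,\ell(u^0)\big)\prod_{j<k}\Big(1-\frac{\lambda_j(2\mu-\lambda_j)}{\eta^2}\Big),$$

*with equality in Example 4.1. If $\sum_k\lambda_k(2\mu-\lambda_k)=\infty$, then $\{u^k\}$ converges in norm to a solution.*

*Proof.* At step $k$, apply (4.5) with $\lambda=\lambda_k$ and $p=2\mu/\lambda_k$. Then $2p\lambda_k=4\mu$ and $\psi(p)=p-1$. Since $\eta\ge2\mu$, we have $\rho_p=1-\lambda_k(2\mu-\lambda_k)/\eta^2$. Multiply these inequalities and use Proposition 2.2. In Example 4.1 we have $\ell=0$, so (4.3) gives equality. □

**Corollary 4.2.** *Let $T:K\to H$ be nonexpansive, and let $S=\operatorname{Fix}(P_KT)\neq\emptyset$. Suppose that $d(u)\le\eta\|u-P_KT(u)\|$ on $K$ for some $\eta\ge1$. For $u^0\in K$ and $\lambda\in\,]0,1[$, the iteration*

$$u^{k+1}=P_K\big((1-\lambda)u^k+\lambda T(u^k)\big)$$

*converges to some $u^*\in S$, and*

$$\|u^k-u^*\|\le4\Big(1-\frac{\lambda(1-\lambda)}{\eta^2}\Big)^{k/2}d(u^0).$$

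*Proof.* The mapping $F=I-T$ is co-coercive with modulus $1/2$, and $P_K(u-F(u))=P_KT(u)$. Apply Theorem 4.1, in which $M=1$. □

For $K=H$, this rate follows from the theory of averaged operators [7, 8]. For general $K$, formula (1.1) gives only $1-\lambda^2(1-\lambda)/\eta^2$.

**Remark 4.2.** The proof of Theorem 4.1 uses (4.2) only at the iterates. A local error bound therefore gives the same rate once the iterates stay in the region where it holds.

The theorem also holds for the forward-backward method, with $F$ defined on $H$ and $N_K$ replaced in (4.2) by the subdifferential of a proper, lower semicontinuous, convex function $\Phi$. In that case take $u^0\in\operatorname{dom}\Phi$ and

$$\ell(u)=\Phi(u)-\Phi(u^*)+\langle g,u-u^*\rangle.$$

Then $\ell\ge0$, $\ell$ vanishes on $S$, and $s/\lambda\in\partial\ell(u^+)$. This gives (3.1), and the rest of the proof is unchanged.

## 5. Illustrations of Sharpness

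We first examine the range in which $M<2\mu$. Let $Q$ be the supremum of $\limsup_k d(u^k)^{2/k}$ for Algorithm 3.1, taken over all starting points and all solvable VIs that are co-coercive with modulus $\mu$ and satisfy (4.2). Theorem 4.1 gives $Q\le q$.

**Example 5.1.** Let $\sigma,\delta>0$, and let $a\in\mathbb C$ satisfy $\operatorname{Re}a\ge\mu|a|^2$. In $H=\mathbb C\times\mathbb R$, put

$$K=\{(\xi,h):|\xi|^2/2\le h\le\delta\},\qquad F(\xi,h)=(a\xi,\sigma).$$

Then $F$ is co-coercive with modulus $\mu$. The origin is a solution, and $\ell(\xi,h)=\sigma h$ vanishes on $K$ only there. Hence $S=\{0\}$.

We claim that if $|a+\sigma|>1/\eta$, then (4.2) holds for small $\delta$. Let $u=(\xi,h)\in K\setminus\{0\}$ and $n\in N_K(u)$. Every vector $v$ tangent to $K$ at $u$ satisfies

$$\|F(u)+n\|\,\|v\|\ge-\langle F(u),v\rangle.$$

*Case 1: $h>|\xi|^2/2$.* The vector $v=(0,-1)$ is tangent, so $\|F(u)+n\|\ge\sigma$. On the other hand, $\|u\|\le\sqrt{2\delta+\delta^2}$.

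*Case 2: $h=|\xi|^2/2$.* Put $\zeta=-(a+\sigma)\xi$ and $v=(\zeta,\langle\xi,\zeta\rangle)$. This vector is tangent to the paraboloid and points downward, so it is tangent to $K$. We have

$$-\langle F(u),v\rangle=|\zeta|^2,\qquad \|v\|\le|\zeta|\sqrt{1+2\delta},\qquad \|u\|\le|\xi|\sqrt{1+2\delta}.$$

Therefore $\|u\|\le(1+2\delta)\,\|F(u)+n\|/|a+\sigma|$. The two cases prove the claim.

Now start from $u^0\in K$ with $\xi_0\ne0$ and $\|u^0\|<\min\{\delta,\lambda\sigma\}$. By Corollary 3.1(a), $h_k<\min\{\delta,\lambda\sigma\}$ for all $k$. So $u^k-\lambda F(u^k)$ lies outside $K$, and its projection lies on the paraboloid below the level $\delta$. The normal cone there is generated by $(\xi_{k+1},-1)$, which gives

$$\xi_{k+1}=\frac{(1-\lambda a)\,\xi_k}{1+\lambda\sigma+h_{k+1}-h_k}.$$

Theorem 4.1 gives $u^k\to0$, and $\|u^k\|^2=|\xi_k|^2(1+|\xi_k|^2/4)$ for $k\ge1$. Consequently,

$$Q\ge\frac{|1-\lambda a|^2}{(1+\lambda\sigma)^2}.\tag{5.1}$$

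By increasing $\sigma$ slightly and passing to the limit, we see that (5.1) also holds when $|a+\sigma|=1/\eta$.

**Proposition 5.1.** *Let $\lambda\in\,]0,2\mu[$.*

(a) *If $\eta^2+\lambda^2\le4\mu^2$, then $1-q\le1-Q\le2(1-q)$.*

(b) *If $\mu^2\le\eta^2<(2\mu-\lambda)(\mu+\lambda)$, then $Q>1-\lambda(2\mu-\lambda)/\eta^2$.*

*Proof.* (a) Put $r=\lambda/\eta$. Then $1-q=r/(\sqrt{1+r^2}+r)$. Taking $a=0$ and $\sigma=1/\eta$ in (5.1) gives $1-Q\le r(2+r)/(1+r)^2$. This is at most $2(1-q)$ exactly when

$$(2+r)\sqrt{1+r^2}\le2+2r+r^2.$$

The square of the right side exceeds the square of the left side by $4r+3r^2$.

(b) For $0\le\sigma<1/\eta$, let

$$\chi(\sigma)=\frac{\eta^{-2}-\sigma^2}{1+2\mu\sigma}\in\,]0,\mu^{-2}].$$

Choose $a$ with $|a|^2=\chi(\sigma)$ and $\operatorname{Re}a=\mu\chi(\sigma)$. Then $|a+\sigma|=1/\eta$, and for $\sigma>0$ inequality (5.1) gives

$$Q\ge\varphi(\sigma):=\frac{1-\lambda(2\mu-\lambda)\chi(\sigma)}{(1+\lambda\sigma)^2}.$$

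We have $\varphi(0)=1-\lambda(2\mu-\lambda)/\eta^2$ and

$$\varphi'(0)=2\lambda\Big(\frac{(2\mu-\lambda)(\mu+\lambda)}{\eta^2}-1\Big)>0.$$

Hence $Q>\varphi(0)$. □

The hypothesis of Theorem 4.2(a) can be written as $\eta^2\ge(2\mu-\lambda)(2\mu+\lambda)$. Part (b) shows that, under (4.2), a condition of this kind is necessary. For $\eta\ge\mu$, the right side cannot be lowered below $(2\mu-\lambda)(\mu+\lambda)$.

Theorem 4.2 and Proposition 5.1 give no lower bound when $\eta<\mu$ and $\eta^2+\lambda^2>4\mu^2$, which forces $\lambda>\sqrt3\,\mu$. We make no claim of sharpness there.

The last example shows that monotonicity of $N_K$ alone cannot yield Theorem 4.1.

**Example 5.2.** Fix $\lambda\in\,]0,2\mu[$, and let $\tau>0$ be small. On $\mathbb C$, let $F(u)=au$, and replace $N_K$ by the maximal monotone operator $A(u)=i\omega u$, where

$$a=\mu\lambda^2\tau^2+i\lambda\tau\sqrt{1-\mu^2\lambda^2\tau^2},\qquad \omega=(2\mu-\lambda)\tau.$$

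Then $F$ is co-coercive with modulus $\mu$. The analogues of (4.1) and (4.2) hold with

$$\eta=\frac{|1+i\omega|}{|a+i\omega|}\sim\frac1{2\mu\tau}\qquad(\tau\to0).$$

A forward-backward step multiplies $u$ by $z=(1-\lambda a)/(1+i\lambda\omega)$, and

$$1-|z|^2=\frac{2\mu\lambda^2(2\mu-\lambda)\tau^2}{1+\lambda^2\omega^2}\sim\Big(1-\frac{\lambda}{2\mu}\Big)\frac{\lambda^2}{\eta^2}.$$

Asymptotically, this gap is $\lambda/(2\mu)$ times $1-q_*$. For $\lambda\le1$, it matches the gap in (1.1). The improvement in Theorem 4.1 thus rests on the function-value inequalities (3.1), which hold for normal cones and subdifferentials but have no counterpart for general monotone operators.
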